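\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{asu}{Assumption}
\newenvironment{Proof}{\paragraph{Proof:}}{\hfill$\square$}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\subg}{\mathrm{subG}}
\newcommand{\eps}{\varepsilon}
\newcommand{\topk}[1]{\|#1\|_{(k)}}

\title{A short proof of the error bound for sparse classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Dedieu's $(k/n)\log(p/k)$ bound on the squared L2 error of L1-regularized estimators with a convex Lipschitz loss. Here $n\times p$ is the size of the design and $k$ is the sparsity of the target. The proof applies Markov's inequality twice and convexity at a single radius. It uses no net, chaining, peeling or restricted strong convexity theorem. We also observe that two hypotheses of the original theorem contradict each other, which proves its literal statement in a few lines. Our main argument does not rely on this defect. It keeps the original estimator, regularization parameter and cone, and needs only a weaker design assumption, which bounded and Gaussian covariates satisfy.
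\end{abstract}

\section{Introduction}

When a linear model has $p$ coefficients of which only $k$ are non-zero, one hopes to estimate it from $n\ll p$ samples. For least squares, the minimax rate of the squared L2 error is $(k/n)\log(p/k)$ \citep{RWY}. The analysis of the Lasso by \citet{BRT} gives $(k/n)\log(p)$, and the gap was closed by \citet{BLT} and \citet{LM}.

\medskip

Support Vector Machines, Logistic Regression and Quantile Regression use a convex Lipschitz loss, and their empirical risk may have no curvature. Bounds with a $\log(p)$ factor were obtained in this setting by \citet{vdG}, \citet{BC} and \citet{PWW}. The main result of \citet[Theorem 1]{D19} states the rate $(k/n)\log(p/k)$ for the whole family. Its proof controls all the order statistics of the score, telescopes the loss along blocks of coordinates, covers the blocks by a product of $\epsilon$-nets, and deduces a restricted strong convexity condition. The sequel \citep{D19b} keeps the block decomposition.

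Two other approaches reach this rate under different hypotheses. \citet{ACL} treat general norm penalties, and \citet{CLL} localize their analysis and replace its peeling step by convexity. For unbounded designs, their results on regularized empirical risk minimizers assume that all linear forms of the covariates are sub-Gaussian. They go through a chaining bound, a Gaussian mean width and a sparsity equation. \citet{BK} treat the logistic Lasso with a sub-Gaussian design, through a separate verification of restricted strong convexity.

\medskip

\noindent{\bf What this paper does:} We prove Dedieu's theorem by following one quantity: the L2 norm of the $k$ largest coordinates of a vector. For the score, this norm gives the cone condition. For a randomly signed sum of the covariates, it bounds the fluctuations of the empirical loss. In both cases an exponential moment and Markov's inequality suffice. The only results we use without proof are the inequalities of Jensen, Markov and Cauchy--Schwarz, and the rearrangement inequality.

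The ingredients are not ours. The cone argument follows \citet{BRT} and \citet{D19}. The norm is a familiar tool for intersections of L1 and L2 balls \citep{GLMP}. The Jensen step which bounds it comes from \citet[Proposition E.1]{BLT}, and \citet{D19} uses it too. Symmetrization and contraction are classical \citep[Lemma 6.3 and Theorem 4.12]{LT}, and we prove the versions we need. Combining them with a rescaling by convexity is the method of \citet{vdG}; see also \citet{CLL}. Our contributions are the reduction of the whole proof to these steps, the weaker design assumption, and the observation that the original assumptions are incompatible.

\medskip

Section \ref{sec:asu} lists the assumptions. Section \ref{sec:main} states the error bound and the two steps which lead to it. Section \ref{sec:orig} recovers the original statement. The complete proof of the bound is in Appendices \ref{app:lemma}--\ref{app:main}.

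\section{Assumptions for the L1-regularized problem}\label{sec:asu}

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(x,y)\in\R^p\times\mathcal{Y}$. Given a loss $f$, we suppose that $\cL(\beta)=\E f(\langle x,\beta\rangle;y)$ is finite on $\R^p$ and has a minimizer $\beta^*\neq0$. We set
$$k=\|\beta^*\|_0,\qquad R=\|\beta^*\|_1,\qquad \ell=\log(2ep/k)>1.$$
The estimator $\hat\beta$ is any solution of
\begin{equation}\label{learning}
\min_{\|\beta\|_1\le 2R}\ \frac1n\sum_{i=1}^n f(\langle x_i,\beta\rangle;y_i)+\lambda\|\beta\|_1 .
\end{equation}

\subsection{Lipschitz loss}

\begin{asu}\label{a:lip}
For every $y$, the function $f(\cdot\,;y)$ is non-negative, convex and $L$-Lipschitz, where $L>0$. We fix a sub-gradient $\partial f(\cdot\,;y)$.
\end{asu}
The hinge, logistic and quantile losses satisfy this with $L=1$.

\subsection{Sub-Gaussian score}

We write $Z\sim\subg(\sigma^2)$ if $\E Z=0$ and $\PP(|Z|>t)\le2e^{-t^2/(2\sigma^2)}$ for all $t>0$. The score is the vector
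$$g=\frac1n\sum_{i=1}^n\partial f(\langle x_i,\beta^*\rangle;y_i)\,x_i .$$

\begin{asu}\label{a:score}
For some $M>0$, we have $g_j\sim\subg(L^2M^2/n)$ for every $j$.
\end{asu}
Assumptions \ref{a:lip} and \ref{a:score} are Assumptions 1 and 3 of \citet{D19}. The coordinates of $g$ may be dependent.

\subsection{Design condition}

For $v\in\R^p$, let $v_{(1)}\ge\dots\ge v_{(p)}$ be the sorted values of $|v_1|,\dots,|v_p|$. We define
$$\topk{v}=\Big(\sum_{j\le k}v_{(j)}^2\Big)^{1/2},\qquad N(v)=\topk{v}+\frac1{\sqrt k}\sum_{j>k}v_{(j)} .$$
Let $\eps_1,\dots,\eps_n$ be independent uniform signs, independent of the data, and let $W=n^{-1/2}\sum_{i}\eps_ix_i$.

\begin{asu}\label{a:design}
For some $\mu>0$, we have $\E\exp\big(\topk{W}^2/\mu^2\big)\le e$.
\end{asu}
Assumption 4.1 of \citet{D19} implies this with the same $\mu$ (Section \ref{sec:compare}). For sub-Gaussian covariates, the next lemma shows that it holds with $\mu$ of order $\sqrt{k\ell}$.

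\begin{lemma}\label{lem:topk}
\textnormal{(a)} For all $v,z\in\R^p$, we have $|\langle v,z\rangle|\le\topk{v}\,N(z)$.

\noindent\textnormal{(b)} If $v$ is a random vector with $v_j\sim\subg(\sigma^2)$ for every $j$, then $\E\exp\big(\topk{v}^2/(4\sigma^2k\ell)\big)\le e$.
\end{lemma}
The proof is in Appendix \ref{app:lemma}.

\subsection{Quadratic growth}

Fix $\alpha>1$. As in \citet{D19}, let $\Lambda$ be the cone of vectors $z$ which satisfy, for some set $S$ of at most $k$ indices,
$$\|z_{S^c}\|_1\le\frac{\alpha}{\alpha-1}\|z_S\|_1+\frac{\sqrt k}{\alpha-1}\|z_S\|_2 .$$

\begin{asu}\label{a:growth}
For some $\kappa,r>0$, we have $\cL(\beta^*+z)-\cL(\beta^*)\ge\frac\kappa4\|z\|_2^2$ whenever $z\in\Lambda$ and $\|z\|_2\le r$.
\end{asu}
In \citet{D19}, $\kappa$ is a restricted eigenvalue of $\nabla^2\cL(\beta^*)$ and this inequality serves to define $r$.

\section{Main results}\label{sec:main}

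\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $\alpha>1$, and suppose that Assumptions \ref{a:lip}--\ref{a:growth} hold. Set
$$\lambda=12\alpha LM\sqrt{\frac{\log(2ep/k)\log(2/\delta)}{n}}$$
and
$$\rho=\frac{48\alpha LM}{\kappa}\sqrt{\frac{k\log(2ep/k)\log(2/\delta)}{n}}+\frac{30L\mu}{\kappa}\sqrt{\frac{\log(2e/\delta)}{n}} .$$
If $\rho\le r$, then with probability at least $1-\delta$ every solution of Problem \eqref{learning} satisfies $\|\hat\beta-\beta^*\|_2\le\rho$.
\end{theorem}

For the usual designs, both terms of $\rho$ are bounded at the announced rate.

\begin{cor}\label{cor:subg}
Let $\delta\in(0,1)$ and $\alpha>1$. Suppose that Assumptions \ref{a:lip} and \ref{a:growth} hold, that $\E g=0$, and that for some $K>0$ we have $\E\cosh(tx_{1j})\le e^{K^2t^2/2}$ for all $t$ and $j$. Take $\lambda$ as in Theorem \ref{thm:main} with $M=2K$. Then with probability at least $1-\delta$,
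$$\|\hat\beta-\beta^*\|_2\le\frac{216\,\alpha LK}{\kappa}\sqrt{\frac{k\log(2ep/k)\log(2/\delta)}{n}},$$
provided that the right-hand side is at most $r$.
\end{cor}
The proof is in Appendix \ref{app:cor}. The condition on the covariates concerns one coordinate at a time. It holds if each coordinate is bounded by $K$, or is a centered Gaussian of variance at most $K^2$.

\medskip

We now describe the two steps behind Theorem \ref{thm:main}. We write $h=\hat\beta-\beta^*$ and
$$\phi_i(z)=f(\langle x_i,\beta^*+z\rangle;y_i)-f(\langle x_i,\beta^*\rangle;y_i),\qquad\Delta(z)=\frac1n\sum_{i=1}^n\phi_i(z).$$
The function $\Delta$ is convex, vanishes at $0$, and has mean $\bar\Delta(z)=\cL(\beta^*+z)-\cL(\beta^*)$.

\subsection{Cone condition}

The choice of $\lambda$ makes the penalty dominate $\topk{g}$, and this confines the error to the cone.

\begin{theorem}\label{thm:cone}
Under Assumptions \ref{a:lip} and \ref{a:score}, with probability at least $1-\delta/2$, every solution of Problem \eqref{learning} satisfies
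$$h\in\Lambda,\qquad N(h)\le3\|h\|_2,\qquad\Delta(h)\le\lambda\sqrt k\,\|h\|_2 .$$
\end{theorem}
The proof is in Appendix \ref{app:cone}.

\subsection{A supremum at a single radius}

We need to compare $\Delta$ with its mean on one fixed set only, and in one direction only.

\begin{theorem}\label{thm:sup}
Let $\tau=6L\mu\sqrt{\log(2e/\delta)/n}$. Under Assumptions \ref{a:lip} and \ref{a:design}, with probability at least $1-\delta/2$,
$$\sup_{N(z)\le3\rho}\big\{\bar\Delta(z)-\Delta(z)\big\}\le\tau\rho .$$
\end{theorem}
The proof is in Appendix \ref{app:sup}. It transfers the exponential moment of $\topk{W}$ to the supremum, so no concentration inequality is needed.

\subsection{Deriving Theorem \ref{thm:main}}

If $\|h\|_2$ exceeded $\rho$, we could shrink $h$ to length $\rho$ and keep the three conclusions of Theorem \ref{thm:cone}. At the new point, Theorem \ref{thm:sup} would contradict Assumption \ref{a:growth}. The computation is in Appendix \ref{app:main}.

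\section{Recovering the original statement}\label{sec:orig}

\subsection{Comparison of the hypotheses}\label{sec:compare}

Let $D=\log(3)+\log(p/k)/k+\log(2/\delta)$. Theorem 1 of \citet{D19} takes $r$ to be the largest radius of quadratic growth on $\Lambda$. It requires Assumptions \ref{a:lip} and \ref{a:score} and the two conditions numbered 4.1 and 5.2 in that paper:
\begin{equation}\label{D1}
0<\sup_{\|z\|_0\le k}\frac{\sqrt k\,\sum_i|\langle x_i,z\rangle|}{\sqrt n\,\|z\|_1}\le\mu\quad\text{almost surely},
\end{equation}
\begin{equation}\label{D2}
\frac{\kappa r}{16\alpha L}\ge3M\sqrt{\frac{k\ell\log(2/\delta)}{n}}+7\mu\sqrt{\frac Dn}.
\end{equation}
It also requires $R\ge1$, $p\le k^{3/2}$, uniqueness of $\beta^*$ and conditions on the derivatives of $\cL$, none of which Theorem \ref{thm:main} needs. For the same $\lambda$ as ours, it concludes that with probability at least $1-\delta$,
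\begin{equation}\label{D3}
\|\hat\beta-\beta^*\|_2\lesssim\frac{\alpha LM}{\kappa}\sqrt{\frac{k\log(p/k)\log(2/\delta)}{n}}+\frac{\alpha L\mu}{\kappa}\sqrt{\frac Dn}.
\end{equation}

This follows from Theorem \ref{thm:main}. Testing \eqref{D1} on the basis vectors gives
\begin{equation}\label{columns}
\sum_{i=1}^n|x_{ij}|\le\mu\sqrt{n/k}\quad\text{for every }j.
\end{equation}
Thus $|W_j|\le\mu/\sqrt k$, so $\topk{W}\le\mu$ and Assumption \ref{a:design} holds. Since $D\ge\log(2e/\delta)$, condition \eqref{D2} gives $\rho\le r$, and the bound $\|h\|_2\le\rho$ gives \eqref{D3}.

In this deduction we follow two conventions of the original proof. First, $\log(p/k)$ in \eqref{D3} stands for $\log(2ep/k)$; the two are within a factor $4$ when $p\ge2k$. Second, $r$ is an L2 radius, as it also is in \citet{D19b}, although the displayed definition in \citet{D19} has an L1 norm. The next subsection proves the statement without either convention.

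Under \eqref{columns}, even Appendix \ref{app:sup} can be skipped. The Lipschitz property bounds both $|\Delta(z)|$ and $|\bar\Delta(z)|$ by $L\mu\|z\|_1/\sqrt{nk}\le L\mu N(z)/\sqrt n$, so the inequality of Theorem \ref{thm:sup} holds almost surely.

\subsection{Why the design condition has to be weakened}

Condition \eqref{D1} limits the slope of $\cL$ along each coordinate, while condition \eqref{D2} demands a larger slope.

\begin{prop}\label{prop:empty}
Under Assumption \ref{a:lip}, condition \eqref{D1} implies $\kappa r\le4L\mu/\sqrt{nk}$, whether $r$ is an L1 or an L2 radius. Hence \eqref{D1} and \eqref{D2} cannot both hold.
\end{prop}
The proof is in Appendix \ref{app:empty} and does not use the independence of the samples. It shows that Theorem 1 of \citet{D19} is true exactly as printed, but vacuously. With Assumption \ref{a:design} in place of \eqref{D1}, the bound applies to the models it was meant for, as the following example shows.

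\paragraph{Example: Logistic Regression}
Let $x\sim\mathcal N(0,I_p)$ and $y\in\{-1,1\}$ with $\PP(y=1\mid x)=1/(1+e^{-\langle x,\beta^*\rangle})$, where $\beta^*$ has $k$ non-zero coordinates and $\|\beta^*\|_2=1$. Take $f(t;y)=\log(1+e^{-yt})$. Then $L=K=1$ and $\E g=\nabla\cL(\beta^*)=0$.

The Hessian is $\nabla^2\cL(\beta)=\E[w(\langle x,\beta\rangle)xx^T]$, where $w(t)=e^t/(1+e^t)^2$ is a decreasing function of $|t|$. By rotation invariance, its eigenvalues are $\E[w(\|\beta\|_2G)G^2]$ and $\E[w(\|\beta\|_2G)]$, with $G\sim\mathcal N(0,1)$. For $\|\beta\|_2\le2$, both are at least the absolute constant $\kappa_0=\E[w(2G)\min(1,G^2)]>0$. Taylor's formula gives Assumption \ref{a:growth} with $\kappa=\kappa_0$ and $r=1$. Corollary \ref{cor:subg} therefore applies, for all $1\le k\le p$, as soon as
$$n\ge(216\alpha/\kappa_0)^2\,k\log(2ep/k)\log(2/\delta).$$

\appendix

\section{Proof of Lemma \ref{lem:topk}}\label{app:lemma}

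\begin{Proof}
(a) The rearrangement inequality gives $|\langle v,z\rangle|\le\sum_jv_{(j)}z_{(j)}$. Apply Cauchy--Schwarz to the terms $j\le k$, and use $v_{(j)}\le\topk{v}/\sqrt k$ for $j>k$.

(b) Integrating the tail gives $\E e^{v_j^2/(4\sigma^2)}\le1+\int_1^\infty2u^{-2}\,du=3$. By convexity of the exponential,
$$\E\exp\Big(\frac{\topk{v}^2}{4\sigma^2k}\Big)\le\frac1k\,\E\sum_{j\le k}e^{v_{(j)}^2/(4\sigma^2)}\le\frac1k\sum_{j=1}^p\E e^{v_j^2/(4\sigma^2)}\le\frac{3p}{k}\le e^{\ell}.$$
Jensen's inequality for the concave function $u\mapsto u^{1/\ell}$ finishes the proof.
\end{Proof}

\medskip

We use such moments through Markov's inequality. If $\E e^{V^2/m^2}\le e$ for some $m>0$, then with probability at least $1-\delta/2$,
\begin{equation}\label{markov}
V\le m\sqrt{\log(2e/\delta)}\le2m\sqrt{\log(2/\delta)} .
\end{equation}
The second inequality holds because $\log(2/\delta)\ge1/3$.

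\section{Proof of Theorem \ref{thm:cone}}\label{app:cone}

\begin{Proof}
By Lemma \ref{lem:topk}(b) and \eqref{markov}, with probability at least $1-\delta/2$,
$$\topk{g}\le4LM\sqrt{\frac{k\ell\log(2/\delta)}{n}}=\frac{\lambda\sqrt k}{3\alpha}.$$
We work on this event. Let $S^*$ be the support of $\beta^*$, and let $S$ index the $k$ largest values of $|h_j|$. Since $\beta^*$ is feasible for Problem \eqref{learning},
\begin{equation}\label{basic}
\Delta(h)\le\lambda\big(\|\beta^*\|_1-\|\beta^*+h\|_1\big)\le\lambda\big(\|h_{S^*}\|_1-\|h_{(S^*)^c}\|_1\big)\le\lambda\big(\|h_S\|_1-\|h_{S^c}\|_1\big).
\end{equation}
As $\|h_S\|_1\le\sqrt k\|h_S\|_2$, this gives $\Delta(h)\le\lambda\sqrt k\|h\|_2$.

The sub-gradient inequality and Lemma \ref{lem:topk}(a) give $\Delta(h)\ge\langle g,h\rangle\ge-\topk{g}N(h)$. Together with \eqref{basic}, this yields
$$\|h_{S^c}\|_1\le\|h_S\|_1+\frac1{3\alpha}\Big(\sqrt k\|h_S\|_2+\|h_{S^c}\|_1\Big).$$
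Bounding $1/(3\alpha)$ by $1/\alpha$ and rearranging shows that $h\in\Lambda$. Bounding it by $1/3$ instead gives $\|h_{S^c}\|_1\le2\sqrt k\|h_S\|_2$, and hence $N(h)\le3\|h\|_2$.
\end{Proof}

\section{Proof of Theorem \ref{thm:sup}}\label{app:sup}

\begin{Proof}
Let $T=\{z:N(z)\le3\rho\}$, a compact set, and let $m=6L\mu\rho\sqrt n$. The function $\Phi(t)=\exp(\max(t,0)^2/m^2)$ is convex and non-decreasing. Hence $F(\psi)=\Phi(\sup_T\psi)$ is a convex functional of continuous functions $\psi$ on $T$. We claim that
\begin{equation}\label{chain}
\E F\big(n(\bar\Delta-\Delta)\big)\le\E F\Big(2\sum_i\eps_i\phi_i\Big)\le\E F\Big(2L\sum_i\eps_i\langle x_i,\cdot\rangle\Big)\le\E\exp\big(\topk{W}^2/\mu^2\big)\le e .
\end{equation}
The theorem then follows from \eqref{markov} with $V=n\sup_T(\bar\Delta-\Delta)\ge0$. The last two inequalities in \eqref{chain} come from Lemma \ref{lem:topk}(a) and Assumption \ref{a:design}. We prove the first two.

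\medskip

\noindent{\bf Step 1: symmetrization.} Let $\phi_i'$ be built from an independent copy of the sample. By Jensen's inequality and the symmetry of each $\phi_i'-\phi_i$,
$$\E F\big(n(\bar\Delta-\Delta)\big)\le\E F\Big(\sum_i(\phi_i'-\phi_i)\Big)=\E F\Big(\sum_i\eps_i(\phi_i'-\phi_i)\Big).$$
The last argument is the midpoint of $2\sum_i\eps_i\phi_i'$ and $-2\sum_i\eps_i\phi_i$. Both have the law of $2\sum_i\eps_i\phi_i$, so the convexity of $F$ gives the first inequality.

\medskip

\noindent{\bf Step 2: contraction.} We replace $\phi=2\phi_i$ by $u=2L\langle x_i,\cdot\rangle$, one index $i$ at a time. Condition on the data and on all signs but $\eps_i$, and let $a$ be the sum of the other $n-1$ terms. With $A_\pm=\sup_T(a\pm\phi)$ and $B_\pm=\sup_T(a\pm u)$, it suffices to show that
$$\Phi(A_+)+\Phi(A_-)\le\Phi(B_+)+\Phi(B_-).$$
The Lipschitz property gives $|\phi|\le|u|$ and $|\phi(z)-\phi(z')|\le|u(z)-u(z')|$. Therefore
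\begin{align*}
\max(A_+,A_-)&=\sup_T(a+|\phi|)\le\sup_T(a+|u|)=\max(B_+,B_-),\\
A_++A_-&\le\sup_{z,z'\in T}\big\{a(z)+a(z')+|u(z)-u(z')|\big\}=B_++B_- .
\end{align*}
Sort the two pairs as $A_1\ge A_2$ and $B_1\ge B_2$. The two lines say that $d=B_1-A_1\ge0$ and $A_2-d\le B_2$. Convexity and then monotonicity of $\Phi$ give
$$\Phi(A_1)+\Phi(A_2)\le\Phi(A_1+d)+\Phi(A_2-d)\le\Phi(B_1)+\Phi(B_2),$$
as required.
\end{Proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{Proof}
With probability at least $1-\delta$, the conclusions of Theorems \ref{thm:cone} and \ref{thm:sup} both hold. Suppose that on this event $\|h\|_2>\rho$, and let $z=th$ with $t=\rho/\|h\|_2<1$. Then $z\in\Lambda$, $\|z\|_2=\rho\le r$ and $N(z)\le3\rho$. By convexity, $\Delta(z)\le t\Delta(h)\le\lambda\sqrt k\rho$. Assumption \ref{a:growth} and Theorem \ref{thm:sup} now give
$$\frac\kappa4\rho^2\le\bar\Delta(z)\le\Delta(z)+\tau\rho\le(\lambda\sqrt k+\tau)\rho .$$
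This is impossible, since $\kappa\rho=4\lambda\sqrt k+5\tau$ and $\tau>0$.
\end{Proof}

\section{Proof of Corollary \ref{cor:subg}}\label{app:cor}

\begin{Proof}
The variable $\xi=\partial f(\langle x_i,\beta^*\rangle;y_i)x_{ij}$ is centered and satisfies $|\xi|\le L|x_{ij}|$. Since $e^s-s\le2\cosh(s)-1\le\cosh(2s)$ for all $s$, we have
$$\E e^{t\xi}\le\E\cosh(2tLx_{ij})\le e^{(2LK)^2t^2/2},\qquad\E e^{t\eps_ix_{ij}}=\E\cosh(tx_{ij})\le e^{K^2t^2/2}.$$
Independence over $i$ and the exponential Markov inequality give $g_j\sim\subg(4L^2K^2/n)$ and $W_j\sim\subg(K^2)$. So Assumption \ref{a:score} holds with $M=2K$, and by Lemma \ref{lem:topk}(b) Assumption \ref{a:design} holds with $\mu=2K\sqrt{k\ell}$. Using $\log(2e/\delta)\le4\log(2/\delta)$, we get
$$\rho\le(96\alpha+120)\frac{LK}{\kappa}\sqrt{\frac{k\ell\log(2/\delta)}{n}}.$$
Since $96\alpha+120\le216\alpha$, Theorem \ref{thm:main} applies and gives the result.
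\end{Proof}

\section{Proof of Proposition \ref{prop:empty}}\label{app:empty}

\begin{Proof}
Taking expectations in \eqref{columns} gives $\E|x_{11}|\le\mu/\sqrt{nk}$. Let $e_1$ be the first basis vector and let $0<t\le r$. The vector $te_1$ lies in $\Lambda$, and its L1 and L2 norms both equal $t$. Hence
$$\frac\kappa4t^2\le\cL(\beta^*+te_1)-\cL(\beta^*)\le Lt\,\E|x_{11}|\le\frac{L\mu t}{\sqrt{nk}} .$$
Thus $\kappa r\le4L\mu/\sqrt{nk}$, whereas \eqref{D2} requires $\kappa r\ge112L\mu/\sqrt n$. These are incompatible because $L\mu>0$.
\end{Proof}

\end{document}
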